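\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\DeclareMathOperator{\E}{\mathbf{E}}
\DeclareMathOperator{\pr}{\mathbf{Pr}}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Tmix}{T_{\mathrm{mix}}}

\title{A Polytope on Which the Gaussian Dikin Walk Is Slow\\
for Every Description and Every Step Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how much the log-barrier Gaussian Dikin walk can gain from a better
description of the polytope and a better step size. For large $n$ divisible
by $6$ and $m\ge Cn$, we construct a polytope in $\R^n$ with at most $m$
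facets on which the walk needs $\min\{\sqrt{mn},n^2\}$ steps from a warm start,
up to logarithmic factors. This holds for every step size, every set of
redundant inequalities and every choice of fixed weights. Up to logarithmic
factors, the bound is attained on this polytope, and for $m\ge n^3$ no
polytope gives a larger one. The main tool is a converse to the analysis of the
Metropolis filter by Sachdeva and Vishnoi, valid at every interior point of
every polytope.
\end{abstract}

\noindent\emph{Keywords:} Polytopes, Sampling, Dikin walk, Lower bounds,
Brascamp--Lieb inequality.

\section{Introduction}

The Dikin walk samples a polytope $K\subseteq\R^n$ by taking random steps shaped
by the Hessian of the log-barrier, and correcting them with a Metropolis
filter. When $K$ is given by $m$ inequalities, the walk mixes in $O(mn)$ steps
from a warm start. This is due to Kannan and Narayanan~\cite{KN} for uniform
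steps and to Narayanan~\cite{Nar} for Gaussian steps. Sachdeva and
Vishnoi~\cite{SV} gave a short proof for the Gaussian walk. Its core is that the
filter rejects rarely when the radius $r$ of the steps is a small constant.

Laddha, Lee and Vempala~\cite{LLV} observed that $O(mn)$ is tight for a cube
with one inequality repeated many times. This example is a badly written
description of an easy polytope, and it disappears when the repetitions are
deleted. A user of the walk is free to delete redundant inequalities, to add new
ones, to weight them, and to increase $r$. We know of no earlier lower bound
that survives these changes. Work on reducing the dependence on $m$ has instead
changed the algorithm. Weights that are recomputed at every point were used by
Chen \emph{et al.}~\cite{CDWY}, and such weights are now known to give
$\widetilde O(n^2)$ steps~\cite{CK,Lu}. Gu \emph{et al.}~\cite{GSTY} obtain
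$\widetilde O(m)$ iterations with a proximal sampler built on the log-barrier.

We give a limit on what can be achieved without changing the algorithm. On one
explicit polytope with at most $m$ facets, the best description and the best
radius give mixing time $\min\{\sqrt{mn},n^2\}$, up to logarithmic factors. As
in other lower bounds for Metropolis chains~\cite{Chewi,LST}, short steps are
slow and long steps are rejected. For proposals of constant covariance on
product targets, the $n^2$ scale imposed by a hard boundary is
known~\cite{NRY}. The difficulty here is that the covariance depends on the
point and redundant inequalities can correlate all the coordinates. We
therefore need estimates for the filter that assume neither independence nor
small steps.

\subsection{Descriptions and the Dikin walk}

Let $K\subseteq\R^n$ be a bounded polytope with non-empty interior, and let
$\pi$ be the uniform distribution on it. Points of $K$ are understood to be
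interior. A \emph{description} of $K$ is a finite list of inequalities
$s_i(x):=a_i^\top x-b_i\ge0$, with $a_i\neq0$ and solution set $K$, together with
weights $w_i>0$. The list may be arbitrarily long and may contain repeated or
redundant inequalities. Put
\[
H(x):=\sum_i w_i\,\frac{a_ia_i^\top}{s_i(x)^2},\qquad
g_x:=\mathcal N\big(x,H(x)^{-1}\big).
\]
The \emph{Gaussian Dikin walk} moves from $x$ to $z\in K$ with density
$\min\{g_x(z),g_z(x)\}$, and otherwise stays at $x$. The weights include the
step size: the walk of~\cite{SV} with radius $r$ is the case $w_i=n/r^2$. The
probability of moving is
\[
\alpha(x):=\int_K\min\{g_x(z),g_z(x)\}\,dz .
\]
A \emph{warm start} is a distribution whose density relative to $\pi$ is at most
$128$. We let $\Tmix$ be the least number of steps after which the lazy walk,
from every warm start, is within total variation distance $1/4$ of $\pi$. The
letters $c,C$ denote positive absolute constants that may change from line to
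line. Numbered constants are absolute and fixed.

\subsection{Mixing Time and the Metropolis Filter}

Our main result is the following.

\begin{theorem}\label{thm:lower}
Let $n\ge C$ be a multiple of $6$, and let $m\ge Cn$. There is a centrally
symmetric polytope $K_{m,n}\subseteq\R^n$ with at most $m$ facets such that
every description of it satisfies
\[
\Tmix\ \ge\ c\,\min\left\{\frac{\sqrt{mn}}{\log n},\ \frac{n^2}{\log^3n}\right\}.
\]
\end{theorem}

\noindent
The next theorem shows in which senses this is tight. Both parts use equal
weights, so they concern exactly the walk of~\cite{SV} with a suitable radius.

\begin{theorem}\label{thm:upper}
(a) The polytope $K_{m,n}$ has a description by at most $m$ inequalities of
equal weight with $\Tmix=O(\min\{\sqrt{mn},n^2\}\log n)$. If
$m\le n^3/\log^2n$, then $\Tmix=O(\sqrt{mn})$, and the radius is
$r=\Theta((m/n)^{1/4})$.

(b) Every polytope in $\R^n$, $n\ge2$, has a description with equal weights, and
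possibly very many redundant inequalities, for which $\Tmix=O(n^2\log n)$.
\end{theorem}

\noindent
Thus for $m\ge n^3$, and $n$ as in Theorem~\ref{thm:lower}, the worst polytope
with at most $m$ facets has mixing time $\widetilde\Theta(n^2)$ under its best
description. For smaller $m$, we do not know whether every polytope has a
description that achieves $\widetilde O(\sqrt{mn})$. Weights that depend on the
current point are not covered by Theorem~\ref{thm:lower}.

The proofs identify a quantity that governs the filter. Define
\[
\tau_i^2:=\frac{a_i^\top H(x)^{-1}a_i}{s_i(x)^2},\qquad
\sigma_i:=w_i\tau_i^2,\qquad
Q(x):=\sum_i w_i\min\{\tau_i^2,\tau_i^4\}.
\]
Here $\tau_i$ is the standard deviation of the relative change of the $i$th
slack under a proposal. The $\sigma_i$ are leverage scores, so $\sigma_i\le1$ and
$\sum_i\sigma_i=n$.

\begin{theorem}\label{thm:filter}
For every polytope $K$, every description of it and every $x\in K$, we have
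$\alpha(x)\le e^{-c_0Q(x)}$. If all the weights are at least $1$, then also
$\alpha(x)\ge1-C\sqrt{Q(x)}$.
\end{theorem}

\noindent
For the walk with radius $r\le\sqrt n$, we have
$Q(x)=\frac{r^2}{n}\sum_i\sigma_i^2\le r^2$. The second bound in
Theorem~\ref{thm:filter} comes from the argument of~\cite{SV}, if one keeps
$\sum_i\sigma_i^2$ instead of bounding it by $n$. The first bound is its
converse.

\subsection{The hard polytope}\label{sec:polytope}

Let $N:=n/6$, $\eta:=\max\{C\sqrt{n/m},1/n\}$ and $\delta:=\eta^{4/5}$. Let
$\mathcal V=-\mathcal V$ be a $\sqrt\delta$-net of the unit sphere of $\R^6$, of
size $k=O(\delta^{-5/2})=O(\eta^{-2})$. Define
\[
B:=\{y\in\R^6: v^\top y\le1\ \text{for all } v\in\mathcal V\},\qquad K_{m,n}:=B^N .
\]
We choose the constant in $\eta$ so that $Nk\le m$, and then the constant in
Theorem~\ref{thm:lower} so that $\eta\le1/2$. Every unit vector has inner product
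at least $1-\delta/2$ with some $v\in\mathcal V$. Hence $B$ lies between the
centered balls of radii $1$ and $1+\delta\le2$.

Write $x=(x_1,\dots,x_N)$ and $x_j=(1-t_j)\bar x_j$ with
$\bar x_j\in\partial B$, ignoring the null set on which some $x_j=0$. Under
$\pi$ all the $t_j$ and $\bar x_j$ are independent, and $t_j$ has density
$6(1-t)^5$ on $[0,1]$. We identify a vector in a block with its copy in $\R^n$,
and put
\[
h_j(x):=\bar x_j^\top H(x)\,\bar x_j .
\]
Given a description of $K_{m,n}$, we rescale its inequalities so that
$s_i(x)=1-u_i^\top x$. This does not change $H$.

Let $L:=C_0\log n$, with $C_0$ so large that $e^{-c_0L}\le n^{-3}$,
$3e^{-L}\le n^{-3}$ and $2Nk\le e^L$. This is possible since $k=O(n^2)$. Set
\[
\eps:=\frac{C_2L}{N},\qquad
\Lambda:=\min\left\{\frac1{\eps\eta},\ \frac1{\eps^2L}\right\}.
\]
The number $\Lambda$ has the order of the bound in Theorem~\ref{thm:lower}. We
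call block $j$ \emph{exposed} at $x$ if $t_j\le\eps$ and $h_j(x)\le3\Lambda$.
Such a block is close to the boundary, but the barrier has not shortened its
steps. Define
\[
G_1:=\{x:Q(x)>L\},\qquad
G_2:=\{x:\text{at least $C_1L$ blocks are exposed at }x\},
\]
and $G:=G_1\cup G_2$. The constant $C_1$ is fixed in Section~\ref{sec:exposed},
independently of $C_2$, and $C_2$ is fixed in Section~\ref{sec:size}.

Theorem~\ref{thm:lower} follows from three lemmas, each of which holds for every
description of $K_{m,n}$.

\begin{lemma}\label{lem:slow}
If $H(0)$ has an eigenvalue that is at least $\lambda$, then for some warm start
the distance to $\pi$ is at least $2/5$ at all times $t\le c\lambda$.
\end{lemma}

\noindent
This is a routine test function argument, given in Appendix~\ref{app:slow}.

\begin{lemma}\label{lem:trap}
$\int_G\alpha\,d\pi\le2n^{-3}$.
\end{lemma}

\noindent
On $G_1$ this follows from Theorem~\ref{thm:filter}. For $G_2$ we show that the
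set is hard to enter, and conclude by reversibility that it is hard to leave.

\begin{lemma}\label{lem:size}
If $H(0)\preceq c_1\Lambda I$, then $\pi(G)\ge1/128$.
\end{lemma}

\noindent
The reason is that $B$ has about $\eta^{-2}$ facets sharing the available weight,
so that along a typical ray the barrier only starts to grow within distance
$\eta$ of the boundary. If it grows there, it grows abruptly, and $Q$ is large.
If it does not, many blocks are exposed.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
If $H(0)\not\preceq c_1\Lambda I$, apply Lemma~\ref{lem:slow}. Otherwise, by
Lemma~\ref{lem:size}, we can start from the uniform distribution on a subset of
$G$ of measure $1/128$. By Lemma~\ref{lem:trap}, the probability of making any
move in the first $n^2$ steps is at most $256/n\le1/2$. During this time the
distance to $\pi$ is at least $1/2-1/128>2/5$. Finally, $\Lambda\le n^2$.
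\end{proof}

\section{The acceptance probability and the leverage scores}\label{sec:filter}

In this section we prove Theorem~\ref{thm:filter}. Throughout the paper, $g$ is a
standard Gaussian vector in $\R^n$ and $\xi$ is a standard Gaussian variable. We
need the geometric Brascamp--Lieb inequality.

\begin{fact}[Ball~\cite{Ball}; see also~\cite{Barthe}]\label{fact:BL}
If unit vectors $e_i$ and numbers $\beta_i>0$ satisfy
$\sum_i\beta_ie_ie_i^\top\preceq I$, then for all measurable $F_i\ge0$,
\[
\E\prod_iF_i(e_i^\top g)^{\beta_i}\le\prod_i\big(\E F_i(\xi)\big)^{\beta_i}.
\]
\end{fact}

\noindent
The usual statement has equality in the hypothesis. The version above follows
by adding further vectors with $F_i=1$.

Fix $x$, and write the proposal as $z=x+H(x)^{-1/2}g$. Let
$\hat a_i:=H(x)^{-1/2}a_i/s_i(x)$ and $y_i:=\hat a_i^\top g$. Then
$s_i(z)=(1+y_i)s_i(x)$, $|\hat a_i|=\tau_i$ and
$\sum_iw_i\hat a_i\hat a_i^\top=I$. In particular, Fact~\ref{fact:BL} applies with
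$e_i=\hat a_i/\tau_i$ and $\beta_i=\sigma_i$. Also, for all real $\lambda_i$,
\begin{equation}\label{eq:contract}
\Big|\sum_iw_i\lambda_i\hat a_i\Big|^2\le\sum_iw_i\lambda_i^2 .
\end{equation}
The proposal lies in $K$ exactly when
$g\in\Omega:=\{g: y_i>-1\text{ for all }i\}$. In that case
$g_z(x)/g_x(z)=D^{1/2}e^{-A}$, where
\[
D:=\det\sum_i\frac{w_i\hat a_i\hat a_i^\top}{(1+y_i)^2},\qquad
A:=\frac12\sum_iw_iy_i^2\left(\frac1{(1+y_i)^2}-1\right).
\]
The first proposition below removes the determinant, and the second treats the
change in the local norm.

\begin{proposition}\label{prop:det}
$\E[\one_\Omega\,De^{-A}]\le1$.
\end{proposition}

\begin{proposition}\label{prop:norm}
There is an absolute constant $\beta\in(0,1/2]$ such that
$\E[\one_\Omega\,e^{-\beta A}]\le e^{-cQ(x)}$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:filter}]
Let $\theta:=\beta/(1+\beta)$. Since $2\theta\le1$,
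\[
\min\{1,D^{1/2}e^{-A}\}\le(D^{1/2}e^{-A})^{2\theta}
=(De^{-A})^\theta(e^{-\beta A})^{1-\theta}.
\]
H\"older's inequality and the two propositions give $\alpha(x)\le e^{-c_0Q(x)}$.

For the second bound we follow~\cite{SV}. If all $w_i\ge1$, then $\tau_i\le1$, so
$Q=\sum_iw_i\tau_i^4$. We may assume $Q\le1$. Let
\[
P_1:=\sum_i\sigma_iy_i,\qquad P_3:=\sum_iw_iy_i^3,\qquad P_4:=\sum_iw_iy_i^4 .
\]
Then $\E P_4=3Q$, and $\E P_1^2\le Q$ by~\eqref{eq:contract}. The Gaussian
Poincar\'e inequality and~\eqref{eq:contract} give
$\E P_3^2\le\E|\nabla P_3|^2\le9\E P_4=27Q$.

Suppose $P_4\le1/16$. Then all $|y_i|\le1/2$, so $g\in\Omega$. The identity
\[
y^2\left(\frac1{(1+y)^2}-1\right)=-2y^3+y^4\left(\frac2{1+y}+\frac1{(1+y)^2}\right)
\]
gives $A\le-P_3+4P_4$. The convexity of $\log\det H$~\cite{Vaidya} gives
$\frac12\log D\ge-P_1$. Therefore
\[
1-\alpha(x)\le\pr[P_4>1/16]+\E\big[|P_1|+|P_3|+4P_4\big]\le C\sqrt Q.\qedhere
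\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:det}]
We use a change of variables of the kind introduced by Barthe~\cite{Barthe}. On
the convex set $\Omega$, the map
\[
\Psi(g):=\sum_iw_i\frac{y_i}{1+y_i}\,\hat a_i
\]
is the gradient of the strictly convex function $\sum_iw_i(y_i-\log(1+y_i))$.
Hence it is injective, and its Jacobian determinant is $D$.
By~\eqref{eq:contract},
$|\Psi(g)|^2\le\sum_iw_iy_i^2/(1+y_i)^2=|g|^2+2A$. Thus
\[
\E[\one_\Omega De^{-A}]\le(2\pi)^{-n/2}\int_\Omega e^{-|\Psi(g)|^2/2}\,D\,dg\le1.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:norm}]
Let $\varphi(y):=1-(1+y)^{-2}$ and
\[
F_\tau(\xi):=\one\{\tau\xi>-1\}\exp\big(\beta\xi^2\varphi(\tau\xi)/2\big).
\]
Since $w_iy_i^2=\sigma_i(e_i^\top g)^2$, we have
$\one_\Omega e^{-\beta A}=\prod_iF_{\tau_i}(e_i^\top g)^{\sigma_i}$. By
Fact~\ref{fact:BL}, it suffices to prove that
$\E F_\tau(\xi)\le1-c\min\{\tau^2,1\}$ for all $\tau>0$.

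Define $\chi(y):=\varphi(y)$ for $y\ge0$, and
$\chi(y):=-\varphi(-y)-\min\{y^2,1\}$ for $y<0$. For $|y|<1$,
\[
\varphi(y)+\varphi(-y)=2-\frac{2(1+y^2)}{(1-y^2)^2}\le-2y^2,
\]
so $\varphi\le\chi$ on $(-1,\infty)$. Hence $F_\tau(\xi)\le e^{\beta Y}$, where
$Y:=\xi^2\chi(\tau\xi)/2$. By the symmetry of $\xi$,
\[
\E Y=-\tfrac14\E\big[\xi^2\min\{\tau^2\xi^2,1\}\big]\le-c\min\{\tau^2,1\}.
\]
Moreover, $Y\le\xi^2/2$ and $|\chi(y)|\le3\min\{|y|,1\}$. For $\beta\le1/2$,
Taylor's formula now gives
\[
\E e^{\beta Y}\le1+\beta\E Y+\beta^2\E\big[Y^2e^{\xi^2/4}\big]
\le1-(c\beta-C\beta^2)\min\{\tau^2,1\}.
\]
A sufficiently small $\beta$ proves the claim.
\end{proof}

\section{The effect of exposed blocks}\label{sec:exposed}

In this section we prove Lemma~\ref{lem:trap}. One would like to say that a
proposal made from $G_2$ leaves $K$. However, its coordinates could be correlated
so that all the exposed blocks move inwards together. We therefore bound the
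probability of arriving in $G_2$.

\begin{proposition}\label{prop:arrive}
If $Q(x)\le L$, then $g_x(G_2)\le3e^{-L}$.
\end{proposition}

\begin{proof}[Proof of Lemma~\ref{lem:trap}]
By Theorem~\ref{thm:filter}, $\alpha\le n^{-3}$ on $G_1$. Since
$\min\{g_x(z),g_z(x)\}$ is symmetric in $x$ and $z$,
\[
\int_{G_2}\alpha\,d\pi
=\E_{x\sim\pi}\int_{G_2}\min\{g_x(z),g_z(x)\}\,dz
\le\E_{x\sim\pi}\min\{\alpha(x),g_x(G_2)\}\le n^{-3}.
\]
The last step uses the first term of the minimum for $x\in G_1$, and
Proposition~\ref{prop:arrive} for $x\notin G_1$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:arrive}]
Write $H:=H(x)$ and $M:=H+\Lambda I$. Let $z\sim g_x$, let $y_i$ be as in
Section~\ref{sec:filter}, and put $b:=M^{-1}H(z-x)$. We first discard two
unlikely events.

By Fact~\ref{fact:BL} and Chebyshev's inequality,
\[
\E\exp\Big(\sum_{i:\,y_i>1}\sigma_i\Big)
\le\prod_i\big(1+2\min\{\tau_i^2,1\}\big)^{\sigma_i}\le e^{2L}.
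\]
So $\sum_{i:y_i>1}\sigma_i\le3L$, except with probability $e^{-L}$. Next, $b$ is a
centered Gaussian with covariance $M^{-2}H\preceq I/(4\Lambda)$. So
$|v^\top b|\le\sqrt{L/\Lambda}$ for all the $Nk$ unit vectors $v$ that define
$K_{m,n}$, except with probability $2Nke^{-2L}\le e^{-L}$. Let $Z$ be the set of
$z\in G_2$ for which both bounds hold. It remains to show that
$g_x(Z)\le e^{-L}$.

\smallskip\noindent\emph{Comparing $H(x)$ with $H(z)$.}
Fix $z\in Z$. Split $H=H'+H''$, where $H''$ contains the terms with $y_i>1$. Then
$H'\preceq4H(z)$. Put $M':=H'+\Lambda I$. For each block $j$ exposed at $z$, pick
$v_j\in\mathcal V$ in that block with $v_j^\top\bar z_j=1$. By Cauchy--Schwarz,
\[
v_j^\top M'^{-1}v_j\ge\frac1{\bar z_j^\top M'\bar z_j}
\ge\frac1{4h_j(z)+4\Lambda}\ge\frac1{16\Lambda}.
\]
The matrix $M'^{-1}-M^{-1}$ is positive semidefinite, and
\[
\Lambda\Tr(M'^{-1}-M^{-1})\le\Tr\big(M'(M'^{-1}-M^{-1})\big)
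=\Tr(H''M^{-1})\le\sum_{i:\,y_i>1}\sigma_i\le3L .
\]
The $v_j$ are orthonormal, so at most $96L$ of them satisfy
$v_j^\top(M'^{-1}-M^{-1})v_j>1/(32\Lambda)$. Hence there is a set $J$ of at least
$(C_1-96)L$ blocks such that
\begin{equation}\label{eq:J}
1-v_j^\top z\le\eps\quad\text{and}\quad v_j^\top M^{-1}v_j\ge\frac1{32\Lambda}
\qquad(j\in J).
\end{equation}

\smallskip\noindent\emph{Perturbing the proposal.}
For $z\sim g_x$ define $z':=z-b/L+\zeta$, where $\zeta$ is an independent
centered Gaussian with covariance
\[
\Gamma:=\frac2LM^{-1}-\frac1{L^2}M^{-2}H,\qquad
\frac1LM^{-1}\preceq\Gamma\preceq\frac2{L\Lambda}I .
\]
Along an eigenvector of $H$ with eigenvalue $\mu$, this multiplies $z-x$ by
$\rho:=1-\mu/(L(\mu+\Lambda))\in(0,1)$ and adds noise of variance
$(1-\rho^2)/\mu$. Thus $z'\sim g_x$. Since these correlations are non-negative,
$z$ and $z'$ can be realized as independent and identically distributed given a
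third Gaussian vector. Jensen's inequality gives
\begin{equation}\label{eq:positive}
g_x(Z)^2\le\pr[z\in Z,\ z'\in Z]\le g_x(Z)\,\sup_{z\in Z}\pr[z'\in K\mid z].
\end{equation}

Fix $z\in Z$. If $z'\in K$, then for every $j\in J$,
\[
v_j^\top\zeta\le\eps+\frac{|v_j^\top b|}L\le\frac2{\sqrt{L\Lambda}},
\]
where we used $\eps^2L\Lambda\le1$. By~\eqref{eq:J}, $v_j^\top\zeta$ has variance
at least $1/(32L\Lambda)$. So each of these events has probability at most
$\pr[\xi\le12]$. The unit vectors $e_j:=\Gamma^{1/2}v_j/|\Gamma^{1/2}v_j|$ satisfy
$\sum_{j\in J}e_je_j^\top\preceq32L\Lambda\,\Gamma\preceq64I$. Applying
Fact~\ref{fact:BL} to indicator functions, with all exponents equal to $1/64$, we
get
\[
\pr[z'\in K\mid z]\le\pr[\xi\le12]^{(C_1-96)L/64}\le e^{-L}
\]
for a large enough absolute constant $C_1$. Now~\eqref{eq:positive} gives
$g_x(Z)\le e^{-L}$.
\end{proof}

\section{The barrier near the boundary}\label{sec:size}

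In this section we prove Lemma~\ref{lem:size}. The \emph{$j$th ray} of $x$ is the
data $(\bar x_j,(x_l)_{l\ne j})$. It determines $x$ up to the value of $t_j$, and
under $\pi$ it is independent of $t_j$. We need two propositions. The first says
that, even for a description that couples the blocks, each inequality contributes
to the growth of $h_j$ for at most three values of $j$.

\begin{proposition}\label{prop:rays}
For each $j$ there are a set $I_j$ of inequalities, numbers $\gamma_{ij}\ge0$ for
$i\in I_j$, and a number $R_j\ge0$, all determined by the $j$th ray, with the
following properties. Let $f_j(t):=\sum_{i\in I_j}w_i(t+\gamma_{ij})^{-2}$.
\begin{enumerate}
\item[(i)] Every inequality belongs to at most three of the sets $I_j$.
\item[(ii)] For $i\in I_j$, we have $s_i(x)=(u_i^\top\bar x_j)(t_j+\gamma_{ij})$.
\item[(iii)] $h_j(x)\le R_j+f_j(t_j)$, and
$\sum_j\E_\pi[R_j+f_j(\eta)]\le C\Tr H(0)$.
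\end{enumerate}
\end{proposition}

\noindent
The second passes from a set of small measure to a set of measure $1/2$. It holds
for every polytope, and comes from the isoperimetric inequality of Lov\'asz.

\begin{proposition}\label{prop:boost}
If $\pi(Q\ge q)\ge p>0$, then $\pi\big(Q\ge(p/3)^8q\big)\ge1/2$.
\end{proposition}

\begin{proof}[Proof of Lemma~\ref{lem:size}]
By a random ray we mean the $j$th ray of $x\sim\pi$, with $j$ uniform in $[N]$.
Since $\Tr H(0)\le6Nc_1\Lambda$, Proposition~\ref{prop:rays} gives
$\E[R_j+f_j(\eta)]\le\Lambda/2$ for a small enough $c_1$. So with probability at
least $1/2$ the ray is \emph{regular}, meaning that $R_j+f_j(\eta)\le\Lambda$.

\smallskip\noindent\emph{Types of rays.}
Let $\rho_l:=2^{l-1}\eps$, and let $\ell\ge0$ be the least index with
$\rho_\ell\ge\eta$. For $0\le l<\ell$, put
\[
\kappa_l:=\tfrac1{60}\,2^{-\min\{l,\ell-l\}/19},\qquad\text{so that}\quad\sum_l\kappa_l\le1 .
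\]
A regular ray has \emph{type $l$} if $l$ is the largest index below $\ell$ with
$f_j(\rho_l)-f_j(\rho_{l+1})\ge\kappa_l\Lambda$. It has type \emph{flat} if there is
no such index. The function $f_j$ is convex and non-increasing, and
$f_j(\rho_\ell)\le\Lambda$. Summing the increments, a flat ray has
$f_j(\eps/2)\le2\Lambda$, and a ray of type $l$ has $f_j(\rho_{l+1})\le2\Lambda$.
Either a random ray is flat with probability at least $1/4$, or for some $l$ it
has type $l$ with probability at least $\kappa_l/4$.

\smallskip\noindent\emph{Counting blocks.}
Consider a type that has probability $p$, and a number $a\in[\eps/4,1/4]$. Let $X$
count the $j$ for which $t_j\in[a,2a]$ and the $j$th ray has this type. The number
of all $j$ with $t_j\in[a,2a]$ is binomial, with mean $\mu\ge Na/6\ge1$ for large
$C_2$. Hence $\E X^2\le2\mu^2$. Also $\E X=p\mu$, since $t_j$ is independent of the
$j$th ray. The Paley--Zygmund inequality gives
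\begin{equation}\label{eq:count}
\pi\big(X\ge pNa/12\big)\ge p^2/8 .
\end{equation}

\smallskip\noindent\emph{Flat rays.}
Suppose that flat rays have probability at least $1/4$. If the $j$th ray is flat
and $t_j\in[\eps/2,\eps]$, then $h_j\le3\Lambda$, so block $j$ is exposed.
By~\eqref{eq:count} with $a=\eps/2$, at least $C_2L/96$ blocks are exposed on a set
of measure at least $1/128$. For $C_2\ge96C_1$ this gives $\pi(G_2)\ge1/128$.

\smallskip\noindent\emph{Rays of type $l$.}
Suppose instead that type $l$ has probability at least $\kappa_l/4$. Let the $j$th
ray have type $l$, and let $t:=t_j\in[\rho_l/2,\rho_l]$. Since $t\ge\rho_{l+1}/4$, we
have $f_j(t)\le16f_j(\rho_{l+1})\le32\Lambda$, and so $h_j\le33\Lambda$. By convexity,
$|f_j'(t)|\ge\kappa_l\Lambda/\rho_l$. Hence, by Cauchy--Schwarz,
\[
\sum_{i\in I_j}\frac{w_i}{(t+\gamma_{ij})^4}\ge\frac{f_j'(t)^2}{4f_j(t)}
\ge\frac{\kappa_l^2\Lambda}{128\rho_l^2}.
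\]
For $i\in I_j$, Cauchy--Schwarz and (ii) give
\[
\tau_i^2\ge\frac{(u_i^\top\bar x_j)^2}{h_j\,s_i(x)^2}
\ge\theta_i:=\frac1{33\Lambda(t+\gamma_{ij})^2}.
\]
Since $\theta_i\le1/(\Lambda\rho_l^2)$, we have
$\min\{\theta_i,\theta_i^2\}\ge\theta_i^2\min\{\Lambda\rho_l^2,1\}$. Therefore
\[
\sum_{i\in I_j}w_i\min\{\tau_i^2,\tau_i^4\}
\ge c\,\kappa_l^2\min\left\{1,\frac1{\Lambda\rho_l^2}\right\}.
\]
We sum over these $j$ using (i), and apply~\eqref{eq:count} with $a=\rho_l/2$. On a
set of measure at least $\kappa_l^2/128$, we obtain
\[
Q\ge c\,\kappa_l^3\min\left\{N\rho_l,\frac N{\Lambda\rho_l}\right\}.
\]
Now $N\rho_l=2^{l-1}C_2L$. Also $\rho_l\le2^{l+1-\ell}\eta$ and
$\Lambda\le1/(\eps\eta)$, so $N/(\Lambda\rho_l)\ge2^{\ell-l-1}C_2L$. By
Proposition~\ref{prop:boost}, on a set of measure at least $1/2$,
\[
Q\ge c\,\kappa_l^{19}\,2^{\min\{l,\ell-l\}}\,C_2L=c\,60^{-19}C_2L .
\]
Here $c$ does not depend on $C_2$. For large enough $C_2$ we get $\pi(G_1)\ge1/2$.
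\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:rays}]
We have $h_j=\sum_iw_i(u_i^\top\bar x_j)^2/s_i(x)^2$ and
$\Tr H(0)=\sum_iw_i|u_i|^2$. So we may treat one inequality $s(x)=1-u^\top x$ of unit
weight at a time. We assign each term $(u^\top\bar x_j)^2/s(x)^2$ to $f_j$, or an upper
bound for it to $R_j$, at a total expected cost of $C|u|^2$.

Let $u^{(j)}$ be the $j$th block of $u$, and put
$\lambda_j:=\max_{y\in B}y^\top u^{(j)}$. Then
$|u^\top\bar x_j|\le\lambda_j\le2|u^{(j)}|$. Since the inequality is valid on $B^N$, we
have $\lambda_0:=1-\sum_{j\ge1}\lambda_j\ge0$. We can write
\[
s(x)=\lambda_0+\sum_{j\ge1}\lambda_jX_j,\qquad X_j:=1-x_j^\top u^{(j)}/\lambda_j,
\]
with $X_j:=1$ if $\lambda_j=0$. The $X_j$ are independent. For $\lambda_j>0$, the
variable $X_j$ has a log-concave density on $[0,2]$ that is symmetric about $1$. So
in all cases $\pr[X_j\le t]\le t$ for $t\in[0,1]$, and Fact~\ref{fact:sum} in
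Appendix~\ref{app:moments} applies.

Suppose first that $\lambda_j\le1/4$ for all $j\ge1$. For every $j$, add to $R_j$ the
upper bound
\[
\lambda_j^2\Big(\lambda_0+\sum_{l\ge1,\,l\ne j}\lambda_lX_l\Big)^{-2}.
\]
By Fact~\ref{fact:sum}, with coefficients $\lambda_l/(1-\lambda_j)$, its mean is at most
$48\lambda_j^2$. The total is at most $192|u|^2$.

Otherwise $|u|\ge1/8$, and it suffices to bound the total by a constant. Rank the
blocks in order of non-increasing $\lambda_j$.

If block $j$ has rank $d\ge4$, its term is at most $(\sum_lX_l)^{-2}$, where $l$ runs
over the $d-1$ blocks ranked before it. Add this bound to $R_j$. By
Fact~\ref{fact:sum} its mean is at most $27/(d-1)^2$, which is summable in $d$.

If block $j$ has rank at most $3$, we use $s(x)\ge\lambda_j-(1-t_j)u^\top\bar x_j$. When
$u^\top\bar x_j\le0$, the term is at most $1$, and we add $1$ to $R_j$. When
$u^\top\bar x_j>0$, we put the inequality in $I_j$. Along the ray, $s$ is then an affine
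function of $t_j$ with slope $u^\top\bar x_j$, and it is non-negative at $t_j=0$. This
gives (ii). At $t_j=\eta$ the term is at most
$(1-(1-\eta)u^\top\bar x_j/\lambda_j)^{-2}$, whose mean is at most $C$ by
Fact~\ref{fact:block} in Appendix~\ref{app:moments}. This proves (iii), and (i) holds
by construction.
\end{proof}

For distinct $x,y\in K$, let $x',x,y,y'$ lie in this order on a chord of $K$ with end
points $x',y'$. The cross-ratio distance is
$d_K(x,y):=\frac{|x-y||x'-y'|}{|x'-x||y-y'|}$. It is at least $|x-y|/|x'-x|$ and at
least $|x-y|/|y-y'|$. Since each slack is affine and is non-negative at $x'$ and $y'$,
\begin{equation}\label{eq:cross}
|s_i(x)-s_i(y)|\le d_K(x,y)\min\{s_i(x),s_i(y)\}.
\end{equation}

\begin{theorem}[Lov\'asz~\cite{Lov}]\label{thm:lovasz}
If $S_1,S_2$ are disjoint measurable subsets of a convex body $K$, and $\pi$ is
uniform on $K$, then
$\pi(K\setminus(S_1\cup S_2))\ge d_K(S_1,S_2)\,\pi(S_1)\,\pi(S_2)$.
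\end{theorem}

\begin{proof}[Proof of Proposition~\ref{prop:boost}]
Suppose $d_K(x,y)\le2/p$. By~\eqref{eq:cross}, every slack changes by a factor of at
most $3/p$ between $x$ and $y$. So every $\tau_i^2$ changes by a factor of at most
$(3/p)^4$, and $Q$ by a factor of at most $(3/p)^8$. Hence the sets $S_1:=\{Q\ge q\}$
and $S_2:=\{Q<(p/3)^8q\}$ are at distance at least $2/p$. Theorem~\ref{thm:lovasz}
gives $\pi(S_2)\le1/2$.
\end{proof}

\section{Descriptions that attain the bound}\label{sec:upper}

In this section we prove Theorem~\ref{thm:upper}. As in~\cite{CK}, the filter will be
controlled only on a set of large measure. We use the following standard criterion,
proved in Appendix~\ref{app:mix}. The Cheeger constant of a probability measure $\nu$
on a metric space is $\inf_S\nu^+(S)/\min\{\nu(S),1-\nu(S)\}$, where $\nu^+$ denotes
the boundary measure. Let $\varsigma:=10^{-3}$.

\begin{fact}\label{fact:mix}
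Consider a chain on $K$ that is reversible with respect to $\pi$. Let
$U\subseteq V\subseteq K$, and equip $V$ with a metric in which $\pi$ conditioned on
$V$ has Cheeger constant at least $\psi\in(0,1]$. Suppose that
$\pi(K\setminus V)\le\varsigma/4$ and $\pi(V\setminus U)\le\psi\varsigma/16$. Suppose
also that any two points of $U$ at distance at most $1/4$ have one-step distributions
within total variation distance $1/2$. Then the lazy chain from a warm start is within
$1/5$ of $\pi$ after $O(\psi^{-2})$ steps.
\end{fact}

\begin{proof}[Proof of Theorem~\ref{thm:upper}(a)]
Take the $Nk$ defining inequalities, each with weight $w:=C_3(n\eta+\log n)\ge1$. Then
$H(x)$ is block diagonal with blocks $wH_B(x_j)$, where
$H_B(y):=\sum_{v\in\mathcal V}vv^\top/(1-v^\top y)^2$. We apply Fact~\ref{fact:mix} with
$V=K$ and the Riemannian metric defined by $H$.

\smallskip\noindent\emph{Isoperimetry.}
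If two points of $B$ are at Riemannian distance at least $\rho\le1$ for $H_B$, then
their difference has local norm at least $\rho/2$ at either point. Otherwise the
segment between them would have length less than $\rho$. By~\eqref{eq:cross}, their
cross-ratio distance is at least $\rho/(2\sqrt k)$. So by Theorem~\ref{thm:lovasz} the
uniform measure on $B$ has Cheeger constant at least $1/(4\sqrt k)$ for $H_B$. By the
theorem of Bobkov and Houdr\'e~\cite{BH}, passing to a power of this space, with the
$\ell_2$ product metric, loses a factor of at most $2\sqrt6$. Thus we may take
$\psi=c/\sqrt{wk}\ge c/(n\sqrt{\log n})$.

\smallskip\noindent\emph{The filter.}
Let $\theta\in\R^6$ be a unit vector. At least $c\delta^{-5/2}=c\eta^{-2}$ net points are
needed to cover the cap of radius $1/4$ around $\theta$. These points lie within
distance $5/4$ of $\theta$, and so satisfy $v^\top\theta\ge7/32$. Since all slacks are at
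most $2$, it follows that $H_B\succeq c\eta^{-2}I$.

The slacks in block $j$ are at least $t_j$, so the leverage scores in that block are at
most $\min\{1,C\eta^2/t_j^2\}$. They add up to $6$. The sum $q_j$ of their squares
therefore satisfies $q_j\le6$ and $\E q_j\le C\eta$. We have $Q=\frac1w\sum_jq_j$, and the
$q_j$ are independent. Hence $\E e^{wQ/6}\le e^{CN\eta}$.

By Theorem~\ref{thm:filter}, there is a constant $c_2$ such that $\alpha\ge9/10$ on
$U:=\{Q\le c_2\}$. For large $C_3$, Markov's inequality gives
$\pi(K\setminus U)\le n^{-3}$. This is at most $\psi\varsigma/16$ for large $n$.

\smallskip\noindent\emph{Overlap.}
Along a curve in $K$, the Fisher information of the family $g_x$ is
\[
\dot x^\top H\dot x+\tfrac12\big\|H^{-1/2}\dot HH^{-1/2}\big\|_F^2
\le\dot x^\top H\dot x+2\sum_i(\dot s_i/s_i)^2\le3\,\dot x^\top H\dot x .
\]
So the total variation distance between $g_x$ and $g_y$ is at most $\sqrt3/2$ times the
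Riemannian distance. For $x,y\in U$ at distance at most $1/4$, the one-step
distributions are thus within $1/10+1/10+\sqrt3/8<1/2$.

Fact~\ref{fact:mix} gives $\Tmix=O(wk)=O(n/\eta+\eta^{-2}\log n)$. Since $\eta\ge1/n$,
this is $O(\min\{\sqrt{mn},n^2\}\log n)$. If $m\le n^3/\log^2n$, then $w=\Theta(n\eta)$.
In that case $\Tmix=O(\sqrt{mn})$ and $r=\sqrt{n/w}=\Theta((m/n)^{1/4})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}(b)]
Distant redundant inequalities let the Dikin walk imitate a walk with constant
covariance, which we analyze like the ball walk~\cite{KLS97}. By affine invariance we
may assume that $K$ is isotropic. Then it contains the unit ball~\cite{KLS95}, so its
surface area is at most $n$ times its volume.

Consider the Metropolis walk with proposal $\mathcal N(x,\rho^2I)$, where
$\rho:=\varsigma/(40n)$. Its probability of moving, $\pr[x+\rho g\in K]$, is log-concave
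in $x$. By the bound on the surface area, its mean under $\pi$ is at least $1-\rho n$.
So the set $U=V$ on which it is at least $9/10$ is convex, and
$\pi(K\setminus V)\le\varsigma/4$. The uniform measure on $V$ has covariance at most
$2I$. By Klartag's theorem~\cite{Kla}, a log-concave measure with this property has
Euclidean Cheeger constant at least $c/\sqrt{\log n}$. Fact~\ref{fact:mix}, with the
metric $|x-y|/\rho$, shows that the lazy walk is within $1/5$ of $\pi$ after
$t=O(n^2\log n)$ steps.

Now take any list of inequalities for $K$. For a large integer $R$, add $R^4$ copies of
each of the $2n$ inequalities that define $[-R,R]^n$. Give every inequality the weight
$1/(2\rho^2R^2)$. As $R\to\infty$, we have $H(x)\to\rho^{-2}I$ for every $x\in K$. By
dominated convergence, the total variation distance $\Delta_R(x)$ between the one-step
distributions of the two walks tends to $0$, and so does $\E_\pi\Delta_R$. Both walks
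preserve warmness. So, from any warm start, their distributions after $t$ steps differ
by at most $128\,t\,\E_\pi\Delta_R$. This is less than $1/20$ for large $R$.
\end{proof}

\noindent{\small\textbf{Note:} The recent dimension-free bound on the Cheeger constant
(see~\cite{BKL}) removes the logarithm from Theorem~\ref{thm:upper}(b). The same
approximation argument, with weight $\lambda R^2/2$ on each inequality of $[-R,R]^n$,
extends Theorem~\ref{thm:lower} to the regularized Hessians $H(x)+\lambda I$
of~\cite{MV}, because the distance to $\pi$ in its proof is at least $2/5$.}

\appendix

\section{Short steps}\label{app:slow}

\begin{proof}[Proof of Lemma~\ref{lem:slow}]
Let $\theta$ be a corresponding unit eigenvector. Since $K_{m,n}$ is symmetric, all
slacks are at most $2$. So $H(x)\succeq H(0)/4$, and
$\theta^\top H(x)^{-1}\theta\le4/\lambda$ for all $x$.

Under $\pi$ the variable $\theta^\top x$ is symmetric and log-concave. Its variance is at
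least $c$, because $B$ lies between the balls of radii $1$ and $2$. Its density is
therefore at most $C$, and $\pi(|\theta^\top x|\le a)\le1/10$ for an absolute constant
$a>0$. Let $F(x)$ be $\theta^\top x/a$ truncated to $[-1,1]$. Then $\E_\pi F=0$ and
$\E_\pi F^2\ge9/10$.

The transition operator $P$ of the lazy walk satisfies
$\langle F,(I-P)F\rangle_\pi\le2/(a^2\lambda)$. By the spectral theorem,
$I-P^t\preceq t(I-P)$. Start from the density $1+F$ relative to $\pi$. After $t$ steps
the mean of $F$ is
\[
\langle F,P^tF\rangle_\pi\ge\frac9{10}-\frac{2t}{a^2\lambda}.
\]
For $t\le a^2\lambda/20$ this is at least $4/5$, so the distance to $\pi$ is at least
$2/5$.
\end{proof}

\section{Negative moments of slacks}\label{app:moments}

\begin{fact}\label{fact:sum}
Let $X_1,X_2,\dots$ be independent non-negative variables with $\pr[X_l\le t]\le t$ for
$t\in[0,1]$. Let $\beta_0,\beta_1,\dots$ be finitely many non-negative numbers with sum
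$1$, such that $\beta_l\le1/3$ for $l\ge1$. Then
$\E(\beta_0+\sum_{l\ge1}\beta_lX_l)^{-2}\le27$.
\end{fact}

\begin{proof}
We have $\E X_l^{-2/3}\le\int_0^1t^{-2/3}dt=3$. By the weighted AM--GM inequality,
independence and Jensen's inequality, the expectation is at most
$\prod_{l\ge1}\E X_l^{-2\beta_l}\le\prod_{l\ge1}3^{3\beta_l}\le27$.
\end{proof}

The next fact is the reason for using blocks of dimension six.

\begin{fact}\label{fact:block}
Let $\bar y\in\partial B$ be the radial projection of a uniform point of $B$. If
$u^\top y\le1$ for all $y\in B$, then $\E\big(1-(1-\eta)u^\top\bar y\big)^{-2}\le C$.
\end{fact}

\begin{proof}
We have $|u|\le1$ and $1\le|\bar y|\le1+\delta$. The direction $\theta:=\bar y/|\bar y|$
has density proportional to $|\bar y|^6$, which is at most $64$ times the uniform
density on the sphere.

Let $X:=1-u^\top\bar y\in[0,2]$. If $X\le a<1$, then
$u^\top\theta/|u|\ge(1-a)/(1+\delta)\ge1-a-\delta$. This confines $\theta$ to a cap of
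radius $\sqrt{2(a+\delta)}$ on a five-dimensional sphere. So
$\pr[X\le a]\le C(a+\delta)^{5/2}$ for all $a>0$.

Finally, $1-(1-\eta)u^\top\bar y=\eta+(1-\eta)X\ge\max\{\eta,X/2\}$. Splitting the range
of $X$ dyadically, we bound the expectation by
\[
\frac{C\delta^{5/2}}{\eta^2}+C\sum_{l\ge1:\ 2^l\delta\le4}(2^l\delta)^{1/2}\le C.\qedhere
\]
\end{proof}

\section{From isoperimetry to mixing}\label{app:mix}

\begin{proof}[Proof of Fact~\ref{fact:mix}]
Let $p_x$ be the one-step distribution from $x$, and let $\varsigma<\pi(S)\le1/2$. Put
\[
S_1:=\{x\in U\cap S:p_x(K\setminus S)<1/4\},\qquad
S_2:=\{x\in U\setminus S:p_x(S)<1/4\},
\]
and $S_3:=V\setminus(S_1\cup S_2)$. By hypothesis, $S_1$ and $S_2$ are at distance at
least $1/4$. If both have measure at least $\pi(S)/2$, the Cheeger bound gives
$\pi(S_3)\ge\psi\pi(S)/8$. Otherwise $\pi(S_3)\ge\pi(S)/2-\varsigma/4\ge\pi(S)/4$. In both
cases, reversibility gives
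\[
\int_Sp_x(K\setminus S)\,d\pi\ge\frac{\pi(S_3\cap U)}8\ge\frac{\psi\,\pi(S)}{128}.
\]
So the lazy chain has $\varsigma$-conductance $\Phi\ge\psi/256$. By the theorem of
Lov\'asz and Simonovits~\cite{LS}, its distance to $\pi$ after $t$ steps from a warm
start is at most $128\varsigma+128(1-\Phi^2/2)^t$. This is less than $1/5$ for some
$t=O(\psi^{-2})$.
\end{proof}

\end{document}
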